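\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\hq}{\hat{\mathbf{q}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\textbf{A Coin-Flip Proof of Linear Convergence\\
for Double Residual Compression}}
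\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed stochastic gradient methods save communication by compressing
their messages. The DORE algorithm of Liu, Li, Tang, and Yan compresses in
both directions, and on strongly convex composite problems it converges
linearly to a neighborhood of the solution. In this paper, we give a short
proof of that theorem with the same Lyapunov function, rate, and noise
constant. The proof rests on one comparison: a damped compressed step has the
same mean as a coin flip between staying put and taking the full step, and it
has no larger variance. We use one coin for each of the three step sizes and
add the resulting inequalities. We also correct the parameter range in the
original statement and recover the nonconvex guarantee from the same lemma.
\end{abstract}

\section{Introduction}

In data-parallel learning, $n$ workers and a master cooperate to solve
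\begin{equation}\label{eq:problem}
\min_{\vx\in\RR^d}\ f(\vx)+R(\vx),\qquad f=\frac1n\sum_{i=1}^n f_i,
\end{equation}
where worker $i$ can sample gradients of $f_i$ and $R$ is proper, closed, and
convex. Every iteration sends gradients to the master and a model back to the
workers. DORE \citep{dore} replaces both messages by compressed residuals, and
it feeds the master's compression error into the next iteration.

The main theorem of \citet{dore}, their Theorem~1, establishes a linear rate
when the $f_i$ are smooth and strongly convex. Its proof treats the workers'
states, the master's update, and the gradient step by three separate
computations. These are merged into a seven-term inequality, which is then
reduced by a coercivity estimate and by examining the signs of its
coefficients.

We show that the three computations are instances of a single fact, and that
the reduction can be skipped. The paper makes the following contributions:
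\begin{itemize}
\item We prove the strongly convex theorem from one lemma, whose proof is a
comparison of two variances. The regularizer, stochastic gradients,
heterogeneous data, and error compensation are all retained, and no constant
is weakened.
\item We show that the upper bounds on the three step sizes share one form,
and we determine exactly when the convergence factor is below one. This
corrects the range printed in the original theorem.
\item We recover the nonconvex theorem of \citet{dore} from the same lemma.
\end{itemize}

\section{Background}

\textbf{Residual compression.}
DIANA \citep{diana} compresses the difference between a gradient and a learned
state. \citet{unified} analyze it within a general theory of SGD, and
\citet{chraibi} carry the mechanism over to fixed-point iterations. In these
works the master's broadcast is exact.

\textbf{Bidirectional compression.}
Artemis \citep{artemis} is a variant of DORE without error compensation,
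analyzed for $R=0$. The closest later analysis is that of MURANA
\citep{murana}, which covers DORE with a regularizer, exact local gradients,
and no error compensation. It needs strong convexity only of $f$ and has
different constants. EF21-P+DIANA \citep{ef21p} and BiCoLoR \citep{bicolor}
obtain better complexities by changing the algorithm. We know of no later proof
of the full DORE theorem.

\textbf{Coin flips and relaxation.}
States refreshed at random are familiar from SAGA and its relatives
\citep{saga,hofmann}, and \citet{murana} treat coin flips and compressors as
members of one class of operators. Regarding a short gradient step as a
relaxation of a longer one comes from the theory of averaged operators
\citep{bc}. Subtracting a linear function to move a minimizer is also a
standard device \citep[proof of Theorem~2.1.5]{nesterov}.

\textbf{Contributions of the present proof.}
The theorems and their Lyapunov functions are due to \citet{dore}. So are the
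weights used to split off the compensated error, and the idea of cancelling the
workers' compression variance against the progress of their states. The
inequality in our Lemma~\ref{lem:coin} is known as well: for the workers'
states it is their Lemma~1, and it has its roots in the analysis of DIANA. Our
contribution is to prove it by comparison with a coin and to observe that,
once the problem is centered, it handles every step of DORE, including the
gradient step.

\section{Double Residual Compression as Three Coin Flips}

We keep the compression model of \citet{dore}.

\begin{assumption}\label{ass:Q}
For all $\vx\in\RR^d$, the compressor satisfies $\EE Q(\vx)=\vx$ and
$\EE\|Q(\vx)-\vx\|^2\le C\|\vx\|^2$. The constant $C$ is $C_q$ at the workers
and $C_q^m$ at the master.
\end{assumption}

\subsection{The DORE algorithm}

Algorithm~\ref{alg} lists the updates. Only $\hat\Delta_i^k$ and $\hq^k$ are
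transmitted, since the master tracks the average of the $\vh_i^k$ and every
node holds a copy of $\hx^k$.

\begin{algorithm}[ht]
\caption{DORE \citep{dore}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha,\beta,\gamma>0$, $\eta\ge0$, vectors
$\hx^1,\vh_1^1,\dots,\vh_n^1$, and $\ve^1=\vq^0=\vzero$.
\FOR{$k=1,2,\dots$}
\STATE \textbf{Worker $i$:} draw a stochastic gradient $\vg_i^k$ of $f_i$ at
$\hx^k$
\STATE \quad $\Delta_i^k=\vg_i^k-\vh_i^k,\qquad
\hat\Delta_i^k=Q(\Delta_i^k),\qquad
\vh_i^{k+1}=\vh_i^k+\alpha\hat\Delta_i^k$
\STATE \textbf{Master:} $\hg^k=\frac1n\sum_{i}(\vh_i^k+\hat\Delta_i^k),\qquad
\vx^{k+1}=\prox_{\gamma R}(\hx^k-\gamma\hg^k)$
\STATE \quad $\vq^k=\vx^{k+1}+\eta\ve^k-\hx^k,\qquad \hq^k=Q(\vq^k),\qquad
\hx^{k+1}=\hx^k+\beta\hq^k$
\STATE \quad $\ve^{k+1}=\vq^k-\hq^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Discussion}

\textbf{Randomness and initialization.}
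As in the original analysis, every sample and every compression uses fresh
randomness, independently across nodes. The proofs allow any square-integrable
initial state with $\EE\|\ve^1\|^2\le C_q^m\EE\|\vq^0\|^2$, so the loop may
equally start at $k=0$.

\textbf{The coin.}
The step $\va+tQ(\vb-\va)$ moves a fraction $t$ of the way from $\va$ to $\vb$
on average. So does a coin that jumps to $\vb$ with probability $t$ and
otherwise stays at $\va$. The coin's second moment is plainly
$(1-t)\|\va\|^2+t\|\vb\|^2$. If $t\le 1/(C+1)$, the coin has at least as much
variance as the step, and the surplus can absorb noise from elsewhere in the
algorithm.

\textbf{Three coins.}
Throughout the paper, for smoothness and convexity constants $L$ and $\mu$,
\begin{equation}\label{eq:const}
\gamma_*=\frac{2}{\mu+L},\qquad \kappa=\frac{L-\mu}{L+\mu},\qquad
\tau=\frac{\gamma}{\gamma_*}.
\end{equation}
The proof compares three steps with coins.
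\begin{center}
\begin{tabular}{|l|c|c|c|l|}\hline
Step & $t$ & From & Toward & The surplus covers\\\hline
State update & $\alpha$ & $\vh_i^k$ & $\vg_i^k$ &
the compression noise in $\hg^k$\\\hline
Gradient step & $\tau$ & $\hx^k$ & $\hx^k-\gamma_*\nabla f_i(\hx^k)$ &
the gradient entering $\vh_i^{k+1}$\\\hline
Model update & $\beta$ & $\hx^k$ & $\vx^{k+1}+\eta\ve^k$ &
the next compensated error\\\hline
\end{tabular}
\end{center}

\section{Convergence Analysis}

The remaining assumptions are also those of \citet{dore}. Each holds for all
$i$ and all $\vx,\vy\in\RR^d$.

\begin{assumption}\label{ass:noise}
A gradient $\vg_i$ sampled at $\vx$ satisfies $\EE\vg_i=\nabla f_i(\vx)$ and
$\EE\|\vg_i-\nabla f_i(\vx)\|^2\le\sigma_i^2$. We write
$\sigma^2=\frac1n\sum_i\sigma_i^2$.
\end{assumption}

\begin{assumption}\label{ass:L}
$f_i(\vx)\le f_i(\vy)+\langle\nabla f_i(\vy),\vx-\vy\rangle
+\frac L2\|\vx-\vy\|^2$.
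\end{assumption}

\begin{assumption}\label{ass:mu}
$f_i(\vx)\ge f_i(\vy)+\langle\nabla f_i(\vy),\vx-\vy\rangle
+\frac\mu2\|\vx-\vy\|^2$, with $\mu>0$.
\end{assumption}

The parameters $\alpha,\beta$ and an auxiliary constant $c\ge0$ satisfy
\begin{equation}\label{eq:ab}
0<\alpha\le1,\qquad c\alpha\bigl(1-(C_q+1)\alpha\bigr)\ge\frac{C_q}{n},\qquad
0<\beta\le\frac1{C_q^m+1}.
\end{equation}
For $c>0$, solving the quadratic inequality gives the form used by
\citet{dore}: $c\ge4C_q(C_q+1)/n$, and $\alpha$ lies between the numbers
$\bigl(1\pm\sqrt{1-4C_q(C_q+1)/(nc)}\bigr)/\bigl(2(C_q+1)\bigr)$.

\subsection{The strongly convex case}

Let $\vx^*$ solve \eqref{eq:problem}, and define
\begin{align*}
\vV^k&=\beta\bigl(1-(C_q^m+1)\beta\bigr)\EE\|\vq^{k-1}\|^2
+\EE\|\hx^k-\vx^*\|^2
+\frac{(1+\eta)c\beta\gamma^2}{n}\sum_{i=1}^n
\EE\|\vh_i^k-\nabla f_i(\vx^*)\|^2,\\
\rho&=\max\Bigl(\frac{(\eta^2+\eta)C_q^m}{1-(C_q^m+1)\beta},\
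1+\eta\beta-\frac{2(1+\eta)\beta\gamma\mu L}{\mu+L},\ 1-\alpha\Bigr).
\end{align*}
The first entry of $\rho$ is read as $0$ if its numerator vanishes, and as
$+\infty$ if only its denominator does. Comparing each entry with $1$ shows
that, under \eqref{eq:ab} and for $\eta\ge0$, we have $\rho<1$ exactly when
\begin{equation}\label{eq:eta}
\Bigl[\ \eta C_q^m=0\quad\text{or}\quad
(\eta^2+\eta)C_q^m<1-(C_q^m+1)\beta\ \Bigr]
\qquad\text{and}\qquad \gamma>\frac{\eta(\mu+L)}{2(1+\eta)\mu L}.
\end{equation}

\begin{theorem}[{\citealp[Theorem~1]{dore}}]\label{thm:sc}
Let Assumptions~\ref{ass:Q}--\ref{ass:mu} and conditions \eqref{eq:ab} and
\eqref{eq:eta} hold, with $\eta\ge0$ and
\begin{equation}\label{eq:gamma}
\gamma\le\frac{2}{(1+c\alpha)(\mu+L)}.
\end{equation}
Then $\rho<1$, and for every $k\ge1$,
\begin{equation}\label{eq:main}
\vV^{k+1}\le\rho^k\vV^1
+\frac{(1+\eta)(1+nc\alpha)}{n(1-\rho)}\beta\gamma^2\sigma^2 .
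\end{equation}
\end{theorem}

Substituting the parameters of \citet[Corollary~1]{dore} gives their
complexity bound.

\begin{corollary}
Take $\eta=0$, $\alpha=\frac1{2(C_q+1)}$, $\beta=\frac1{C_q^m+1}$,
$c=\frac{4C_q(C_q+1)}n$, and equality in \eqref{eq:gamma}. Then
\[
(1-\rho)^{-1}=\max\Bigl(2(C_q+1),\
(C_q^m+1)\frac{(\mu+L)^2}{4\mu L}\Bigl(1+\frac{2C_q}{n}\Bigr)\Bigr).
\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:sc} covers every parameter choice in the original theorem for
which its assertion $\rho<1$ is true. In place of \eqref{eq:eta}, the arXiv
version has a non-strict lower bound on $\gamma$, together with
\[
\eta<\min\Bigl(
\frac{-C_q^m+\sqrt{(C_q^m)^2+4(1-(C_q^m+1)\beta)}}{2C_q^m},\
\frac{4\mu L}{(\mu+L)^2(1+c\alpha)-4\mu L}\Bigr),
\]
and its proof takes $\eta\ge0$. The second bound only makes the range of
$\gamma$ nonempty. The first says $(\eta^2+\eta)(C_q^m)^2<1-(C_q^m+1)\beta$.
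This implies our condition when $C_q^m\ge1$, but it is too permissive when
$C_q^m<1$. For example,
\[
\mu=L=1,\quad C_q=0,\quad c=\alpha=\tfrac12,\quad C_q^m=\tfrac14,\quad
\beta=\tfrac25,\quad\eta=2,\quad\gamma=\tfrac34
\]
meet all the printed conditions and give $\rho=3$. The coefficient $4$ under
the square root should be $4C_q^m$. The lower endpoint for $\gamma$ and the
value $\alpha=0$ must also be excluded, since each gives $\rho\ge1$.
\end{remark}

\begin{remark}
The coins explain the constants. Condition \eqref{eq:gamma} reads
$\tau\le1/(c\alpha+1)$, which has the same form as the condition on $\beta$.
For $\eta=0$, the second entry of $\rho$ equals
$1-\beta\tau+\beta\tau\kappa^2$. This is the mean-square rate of gradient
descent with step $\gamma_*$ that moves only when two independent coins, of
biases $\beta$ and $\tau$, both land heads.
\end{remark}

\subsection{The nonconvex case with $R=0$}

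\begin{theorem}[{\citealp[Theorem~2]{dore}}]\label{thm:nc}
Let Assumptions~\ref{ass:Q}--\ref{ass:L} and condition \eqref{eq:ab} hold,
with $R=0$, $f_i=f$ for all $i$, and $f^*=\inf f>-\infty$. Put
$A=(C_q^m+1)L\beta^2$, and suppose that $0\le\eta\le\gamma$ and
\begin{equation}\label{eq:gammanc}
C_q^m\Bigl(\frac{\beta\gamma}2+3A\gamma^2\Bigr)\le A.
\end{equation}
Then
\[
\frac{\beta/2-3(1+c\alpha)A\gamma}{K}\sum_{k=1}^K\EE\|\nabla f(\hx^k)\|^2
\le\frac{\Lambda^1-\Lambda^{K+1}}{\gamma K}
+\frac{3A(1+nc\alpha)\gamma\sigma^2}{n},
\]
where $\Lambda^k=A\,\EE\|\vq^{k-1}\|^2+\EE f(\hx^k)-f^*
+\frac{3cA\gamma^2}{n}\sum_i\EE\|\vh_i^k\|^2$.
\end{theorem}

\begin{remark}
The original proof sets $\eta=\gamma$. Solving \eqref{eq:gammanc} for $\gamma$
gives the first of the two original step-size bounds. The second only makes
the coefficient on the left nonnegative.
\end{remark}

Table~\ref{tab} compares the two proofs of Theorem~\ref{thm:sc}.

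\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
Part of the proof & \citet{dore} & This paper\\\hline
Heterogeneity & offsets carried in every estimate & removed by centering\\\hline
State update & a lemma based on two identities & coin of bias $\alpha$\\\hline
Gradient step & expansion, then coercivity & coin of bias $\tau$\\\hline
Model update & a separate derivation & coin of bias $\beta$\\\hline
Assembly & seven terms, rewritten three times & two additions\\\hline
\end{tabular}
\caption{Two proofs of Theorem~\ref{thm:sc}. They rely on equivalent textbook
facts and give identical constants.}\label{tab}
\end{table}

\section{Conclusion}

The state update, the gradient step, and the model update of DORE are each
dominated in mean square by a coin flip. The step-size conditions say that each
coin has enough surplus variance to cover one remaining term. Adding the three
comparisons gives the linear convergence theorem with its original constants.

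\appendix
\section{Supplementary materials}

\subsection{Notation and standard facts}

Let $I$ be a uniformly random worker, independent of the algorithm, and write
$|X|^2=\EE\|X\|^2$. For example, $|\vh_I|^2=\frac1n\sum_i\EE\|\vh_i\|^2$. We
drop the superscript $k$, write $\pm$ for $k\pm1$, and set
$\nabla_i=\nabla f_i(\hx)$. In both theorems the gradients grow at most
linearly, so all second moments are finite by induction.

Assumptions~\ref{ass:Q} and~\ref{ass:noise} give
\begin{equation}\label{eq:noise}
|\ve|^2\le C_q^m|\vq^-|^2,\qquad
|\vg_I|^2\le|\nabla_I|^2+\sigma^2,\qquad
|\hg-\nabla f(\hx)|^2\le\frac{\sigma^2+C_q|\Delta_I|^2}{n}.
\end{equation}
The last bound holds because $n(\hg-\nabla f(\hx))$ is the sum of the $2n$
errors $\vg_i-\nabla_i$ and $\hat\Delta_i-\Delta_i$. Given the earlier
iterations, these have mean zero and are pairwise uncorrelated.

We use two textbook facts.
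\begin{itemize}
\item[(P)] The map $\prox_{\gamma R}$ is nonexpansive and fixes every minimizer
of $R$ \citep[Chapter~12]{bc}.
\item[(G)] Under Assumptions~\ref{ass:L} and~\ref{ass:mu}, if $f_i$ is
minimized at $\vzero$, then $\|\vx-\gamma_*\nabla f_i(\vx)\|\le\kappa\|\vx\|$
for all $\vx$ \citep[Theorem~2.1.15]{nesterov}.\footnote{If $f_i$ is twice
continuously differentiable, the Jacobian of
$\vx\mapsto\vx-\gamma_*\nabla f_i(\vx)$ is symmetric with spectrum in
$[-\kappa,\kappa]$, so the map is $\kappa$-Lipschitz. Mollification preserves
both assumptions and extends this to the general case.}
\end{itemize}
The original proof also takes both for granted: squaring (G) gives the
coercivity inequality used there.

\subsection{Proof of Theorem~\ref{thm:sc}}

\begin{lemma}[Coin comparison]\label{lem:coin}
Let $\va,\vb$ be square-integrable random vectors and let $t\in[0,1]$. If $Q$
uses fresh randomness and satisfies Assumption~\ref{ass:Q} with constant $C$,
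then
\[
|\va+tQ(\vb-\va)|^2+t\bigl(1-(C+1)t\bigr)|\vb-\va|^2
\le(1-t)|\va|^2+t|\vb|^2 .
\]
\end{lemma}

\begin{proof}
Condition on $\va,\vb$. Let $X=\va+tQ(\vb-\va)$, and let $Y$ equal $\vb$ with
probability $t$ and $\va$ otherwise. The right-hand side is $|Y|^2$. Since $X$
and $Y$ have the same mean,
\[
|Y|^2-|X|^2=\Var Y-\Var X\ge\bigl(t(1-t)-t^2C\bigr)\|\vb-\va\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
\textbf{Centering.}
Translate so that $\vx^*=\vzero$. Subtract the linear function
$\langle\nabla f_i(\vx^*),\cdot\rangle$ from each $f_i$, add the average of
these functions to $R$, and subtract $\nabla f_i(\vx^*)$ from $\vg_i$ and
$\vh_i$. The residuals $\Delta_i$ do not change. Neither does $\vx^+$, because
it minimizes $R(\vx)+\langle\hg,\vx\rangle+\|\vx-\hx\|^2/(2\gamma)$, and this
function is unchanged. Since $-\nabla f(\vx^*)\in\partial R(\vx^*)$, we may
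therefore assume that \emph{$R$ and every $f_i$ are minimized at $\vzero$}.
With $\theta=1-(C_q^m+1)\beta$, we then have
\[
\vV^k=\beta\theta|\vq^-|^2+|\hx|^2+(1+\eta)\beta c\gamma^2|\vh_I|^2 .
\]
By (P), the last bound in \eqref{eq:noise}, and Jensen's inequality over $I$,
\begin{equation}\label{eq:link}
|\vx^+|^2\le|\hx-\gamma\nabla f(\hx)|^2+\gamma^2|\hg-\nabla f(\hx)|^2
\le|\hx-\gamma\nabla_I|^2
+\frac{\gamma^2}{n}\bigl(\sigma^2+C_q|\Delta_I|^2\bigr).
\end{equation}

\textbf{The $\alpha$-coin.}
Apply Lemma~\ref{lem:coin} with $(\va,\vb,t)=(\vh_I,\vg_I,\alpha)$ and multiply
by $c$. By \eqref{eq:ab} and \eqref{eq:noise},
\begin{equation}\label{eq:coinA}
c|\vh_I^+|^2+\frac{C_q}{n}|\Delta_I|^2
\le(1-\alpha)c|\vh_I|^2+c\alpha\bigl(|\nabla_I|^2+\sigma^2\bigr).
\end{equation}

\textbf{The $\tau$-coin.}
Apply it with $(\va,\vb,t)=(\hx,\hx-\gamma_*\nabla_I,\tau)$ and $Q$ the
identity. Condition \eqref{eq:gamma} says $1-\tau\ge c\alpha\tau$, so
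$\tau(1-\tau)\gamma_*^2\ge c\alpha\gamma^2$. By (G),
\begin{equation}\label{eq:coinG}
|\hx-\gamma\nabla_I|^2+c\alpha\gamma^2|\nabla_I|^2\le r|\hx|^2,
\qquad r=1-\tau+\tau\kappa^2=1-\frac{2\gamma\mu L}{\mu+L}.
\end{equation}

\textbf{The $\beta$-coin.}
Apply it with $(\va,\vb,t)=(\hx,\vx^++\eta\ve,\beta)$. Cauchy--Schwarz gives
$|\vb|^2\le(1+\eta)(|\vx^+|^2+\eta|\ve|^2)$, so by \eqref{eq:noise},
\begin{equation}\label{eq:coinB}
|\hx^+|^2+\beta\theta|\vq|^2
\le(1-\beta)|\hx|^2+(1+\eta)\beta\bigl(|\vx^+|^2+\eta C_q^m|\vq^-|^2\bigr).
\end{equation}

\textbf{Summation.}
Add \eqref{eq:link}, \eqref{eq:coinG}, and $\gamma^2$ times \eqref{eq:coinA}.
Every term containing $\Delta_I$ or $\nabla_I$ cancels, leaving
\[
|\vx^+|^2+c\gamma^2|\vh_I^+|^2
\le r|\hx|^2+(1-\alpha)c\gamma^2|\vh_I|^2
+\frac{1+nc\alpha}{n}\gamma^2\sigma^2 .
\]
Add $(1+\eta)\beta$ times this to \eqref{eq:coinB}. Now $|\vx^+|^2$ cancels,
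and the left side is $\vV^{k+1}$. On the right, the three terms of $\vV^k$
appear with the factors
\[
\frac{(\eta^2+\eta)C_q^m}{\theta},\qquad 1-\beta+(1+\eta)\beta r,\qquad
1-\alpha,
\]
which are the three entries of $\rho$. Hence
\[
\vV^{k+1}\le\rho\vV^k+\frac{(1+\eta)(1+nc\alpha)}{n}\beta\gamma^2\sigma^2 .
\]
Since $\rho<1$ by \eqref{eq:eta}, iterating gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nc}}

\begin{proof}
We follow the descent argument of \citet{dore}, with the $\alpha$-coin
accounting for the workers. Write $\nabla=\nabla f(\hx)$, which now equals
every $\nabla_i$. The derivation of \eqref{eq:coinA} used neither centering nor
convexity. Combining it with \eqref{eq:noise} gives
\begin{equation}\label{eq:ncw}
|\hg|^2+c|\vh_I^+|^2
\le c|\vh_I|^2+(1+c\alpha)|\nabla|^2+\frac{1+nc\alpha}{n}\sigma^2 .
\end{equation}
Since $\vq=-\gamma\hg+\eta\ve$ and $0\le\eta\le\gamma$,
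Assumptions~\ref{ass:Q} and~\ref{ass:L} yield
\[
\EE f(\hx^+)-\EE f(\hx)
\le\beta\,\EE\langle\nabla,-\gamma\nabla+\eta\ve\rangle+\frac A2|\vq|^2
\le\frac{\beta\gamma}2\bigl(|\ve|^2-|\nabla|^2\bigr)+\frac A2|\vq|^2 .
\]
Add $A|\vq|^2+3cA\gamma^2|\vh_I^+|^2$ to both sides. On the right, use
$\frac32|\vq|^2\le3\gamma^2(|\hg|^2+|\ve|^2)$ and then \eqref{eq:ncw}. The
terms in $\ve$ total $(\beta\gamma/2+3A\gamma^2)|\ve|^2$, which is at most
$A|\vq^-|^2$ by \eqref{eq:noise} and \eqref{eq:gammanc}. Therefore
\[
\Lambda^{k+1}\le\Lambda^k
-\gamma\Bigl(\frac\beta2-3(1+c\alpha)A\gamma\Bigr)|\nabla|^2
+\frac{3A(1+nc\alpha)\gamma^2\sigma^2}{n}.
\]
Sum over $k=1,\dots,K$ and divide by $\gamma K$.
\end{proof}

\end{document}
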